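# One Forecast for All Losses: Optimal Regret Exponents on Countable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence prediction is commonly split into two steps: forecast the next symbol, then take the action of least expected loss. If the true distribution lies in a known countable class, a Bayes mixture gives expected regret $O(\sqrt n)$ for every bounded loss. We ask how close one forecaster can come to the best rate for each loss separately. Rates are measured by the upper growth exponent of the regret in a fixed environment, maximized over the class. For an alphabet of $A$ letters, the unavoidable increase of this exponent on the worst countable class is exactly $\frac12-\frac1{2A}$. Bayes mixtures do not attain this value. On a suitable class, every mixture has exponent $\frac12$ for some static two-action loss under which a fixed action sequence has bounded regret in each environment. The same obstruction applies to any prescribed guarantee of order $o(\sqrt{n\ln n})$, whereas our optimal forecaster guarantees $O(\sqrt{n\ln n})$. For Solomonoff's prior on the computable binary environments, the largest increase over all real $2\times2$ loss matrices is exactly $\frac13$.

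## 1 Introduction

### 1.1 Forecasts and Decisions

A probability forecast can serve many users. A farmer and an airline face different costs, yet each can turn the same weather forecast into a decision. If the forecast equals the true probability, neither could do better. If the true probability has to be learned, a method designed for the farmer might learn what matters to the farmer faster than any method that also serves the airline. How much faster can it be?

### 1.2 Universal Prediction and Its Known Limits

Following Solomonoff [18], one forecasts with a weighted sum $\xi$ of candidate distributions. Hutter [9] proved that the resulting decisions exceed the loss $L$ of the informed decisions by only $O(1+\sqrt L)$, for every bounded loss function. A bound of order $\sqrt n$ appears in Merhav and Feder [15]. Hutter [10] later showed that his bounds are tight and that $\xi$ is Pareto-optimal.

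The tightness examples of [10] are problems on which every scheme does badly. They leave open whether the bound can be improved on easy problems, by better weights or by a different forecaster. We determine how far it can be improved, in the worst case over countable classes on a finite alphabet. For binary sequences, one forecaster reduces the exponent from $\frac12$ to at most $\frac14$ on all losses whose optimal exponent is $0$. On some classes, no choice of Bayesian weights achieves any such reduction.

### 1.3 Contents

**Section 2** defines regret exponents and the price of a forecaster. Theorem 1 gives the worst-case price for arbitrary forecasters and for Bayes mixtures.

**Section 3** constructs a forecaster by means of Helly's theorem. Theorem 2 compares its regret with that of any scheme, for every bounded loss and every horizon.

**Section 4** constructs classes of environments with independent symbols. Theorem 3 shows that on these classes the exponents of Theorem 2 cannot be improved, even for static losses with two actions.

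**Section 5** treats the class of all computable binary environments. Theorem 4 exhibits an incomputable loss matrix for which regret $O(\ln^3 n)$ is attainable, while Solomonoff's predictor suffers $n^{1/3-o(1)}$. No $2\times2$ matrix gives a larger gap in the exponent.

**Section 6** discusses related work, the origin of the techniques, and limitations.

## 2 Setup and Main Result

### 2.1 Strings, Losses and Schemes

Let $\mathcal A$ be a finite alphabet with $A\ge2$ letters, and put $d:=A-1$. The probability vectors on $\mathcal A$ form a simplex $\Delta$ of dimension $d$. We write $\|\cdot\|$ for the $\ell_1$ norm, $v\cdot p$ for the scalar product, and $u^\pm:=\max\{\pm u,0\}$. An *environment* is a probability measure $\mu$ on infinite sequences, and $\mu(\cdot|x_{<t})\in\Delta$ is the law of $x_t$ given $x_{<t}=x_1\dots x_{t-1}$.

A *loss* $l$ assigns to each action $y\in\mathcal Y$ a vector $l_y=(l_{xy})_{x\in\mathcal A}\in[0,1]^{\mathcal A}$. As in [9], this vector may depend on $t$ and $x_{<t}$. We assume that the minima below are attained. A *two-action matrix* is a loss with $\mathcal Y=\{0,1\}$ that depends on neither time nor history.

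A *scheme* $\Lambda$ maps histories $x_{<t}$ to actions $y_t^\Lambda$, and may be tailored to the loss. Its expected regret against the informed scheme is

$$R_n(\Lambda,\mu):=\sum_{t=1}^n\mathbf E_\mu\, r\big(y_t^\Lambda,\mu(\cdot|x_{<t})\big),\qquad r(y,p):=l_y\cdot p-\min_{y'}l_{y'}\cdot p .$$

This is $L_{n\Lambda}-L_{n\Lambda_\mu}$ in the notation of [9]. It is nondecreasing in $n$.

A *forecaster* $\rho$ maps histories to vectors $q\in\Delta$, without reference to a loss. Given a loss, the scheme $\Lambda_\rho$ takes an action minimizing $l_y\cdot q$. All results hold for every way of breaking ties. If $y$ is optimal for $q$ and $y'$ is optimal for $p$, then

$$r(y,p)\le(l_y-l_{y'})\cdot(p-q)\le\|p-q\|.\tag{1}$$

### 2.2 Mixtures and Change of Measure

We use two standard facts. The first is the convergence theorem for mixtures [18, 10]. If $\zeta$ and $\nu$ are probability measures with $\zeta\ge w\nu$ and $w>0$, then

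$$\sum_{t\ge1}\mathbf E_\nu\|\nu(\cdot|x_{<t})-\zeta(\cdot|x_{<t})\|^2\le2\ln\frac1w.\tag{2}$$

Let $M=\{\mu_1,\mu_2,\dots\}$ be countable. A *Bayes mixture* is $\xi=\sum_iw_i\mu_i$, with positive weights summing to 1. From (1), (2) and Cauchy–Schwarz we get

$$R_n(\Lambda_\xi,\mu_i)\le\sqrt{2n\ln(1/w_i)}\quad\text{for every loss.}\tag{3}$$

The second fact is also Cauchy–Schwarz. If $F(x_{1:n})\in[0,1]$ and $\mu$ is positive on all strings, then

$$\mathbf E_\mu F\ge\frac{(\mathbf E_\nu F)^2}{X},\qquad X:=\sum_{x_{1:n}}\frac{\nu(x_{1:n})^2}{\mu(x_{1:n})}.\tag{4}$$

For independent symbols, $X$ is a product over time. A step with law $p'$ under $\nu$ and $p$ under $\mu$ contributes the factor

$$\chi(p',p):=1+\sum_x\frac{(p'(x)-p(x))^2}{p(x)}.$$

### 2.3 The Price of a Forecaster

Given $M$, define the exponent of a scheme and the optimal exponent of a loss by

$$\beta(\Lambda,l):=\sup_{\mu\in M}\ \limsup_{n\to\infty}\frac{\ln(1+R_n(\Lambda,\mu))}{\ln n},\qquad\beta^*(l):=\inf_\Lambda\beta(\Lambda,l).$$

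The environment is fixed while $n$ grows. Accordingly, constants in $O(\cdot)$ bounds on the regret may depend on the environment and the loss. The *price* of a forecaster is

$$\Pi(\rho,M):=\sup_l\,\big[\beta(\Lambda_\rho,l)-\beta^*(l)\big].$$

By (3), a Bayes mixture has price at most $\frac12$.

**Theorem 1 (Price of a single forecast).** *Let the alphabet have $A\ge2$ letters.*

*(i) Every countable class $M$ has a forecaster $\rho$ with*
$$\Pi(\rho,M)\le\frac12-\frac1{2A}$$
*and with $R_n(\Lambda_\rho,\mu)=O(\sqrt{n\ln n})$ for all losses and all $\mu\in M$.*

*(ii) There is a countable class on which every forecaster has price at least $\frac12-\frac1{2A}$, even if only two-action matrices are considered.*

*(iii) Let $\sqrt n\le\varphi(n)=o(\sqrt{n\ln n})$. There is a countable class $M$ with the following property. Suppose $R_n(\Lambda_\rho,\mu)=O(\varphi(n))$ for all two-action matrices and all $\mu\in M$. Then $\beta(\Lambda_\rho,l)=\frac12$ for some two-action matrix $l$ under which a fixed action sequence has bounded regret in each $\mu\in M$. In particular, every Bayes mixture on $M$ has price $\frac12$.*

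The theorem follows from Theorems 2 and 3, as explained after their statements.

Part (iii) is compatible with the fact that $\Lambda_\xi$ minimizes $\sum_jw_jR_n(\Lambda,\mu_j)$. For finite $M$, that fact shows that $\xi$ has price zero. An infinite sum of bounded sequences, however, can grow polynomially. Part (iii) says that, whatever the weights, such growth can appear in the regret of $\Lambda_\xi$ in one fixed environment.

In the games of chance of [9], $R_n/n$ is the shortfall in average profit. Thus the exponent in the $O(n^{-1/2})$ convergence proved there cannot be improved by reweighting, even on games where $O(1/n)$ is attainable.

## 3 Upper Bounds

### 3.1 Comparison with an Arbitrary Scheme

The next theorem replaces the infinite sum just mentioned by a finite one, at the cost of a polynomial factor.

**Theorem 2 (Loss bound).** *Let $M=\{\mu_1,\mu_2,\dots\}$ be a countable class over $d+1$ letters. Fix $0<a<\frac1{2d}$ and positive weights summing to 1 with $\mathrm{Ent}(w):=\sum_iw_i\ln\frac1{w_i}<\infty$. Put*
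$$G_n:=\sqrt{2\,\mathrm{Ent}(w)}+\sqrt{8\ln(1+n^2)}.$$
*There is a forecaster $\rho$, depending only on $M$, $w$ and $a$, such that for every loss, every scheme $\Lambda$, and all $i$ and $n$,*

$$\begin{aligned}
(i)\quad&w_iR_n(\Lambda_\rho,\mu_i)\le n^{da}\sum_{j\le i}w_jR_n(\Lambda,\mu_j)+\frac{G_n\,n^{1/2-a}}{\sqrt{1-2a}}+2,\\
(ii)\quad&w_iR_n(\Lambda_\rho,\mu_i)\le3G_n\sqrt{i\,n}+2.
\end{aligned}$$

Weights proportional to $2^{-i}$ are always admissible. Since $G_n=O(\sqrt{\ln n})$, the theorem gives

$$\beta(\Lambda_\rho,l)\le\min\Big\{\tfrac12,\ \max\{\tfrac12-a,\ \beta^*(l)+da\}\Big\}.\tag{5}$$

For $a=\frac1{2A}$, both $\frac12-a$ and $da$ equal $\frac12-\frac1{2A}$. This proves Theorem 1(i).

### 3.2 Choice of the Forecast

We want to protect each environment from the infinitely many that follow it in the list. Multiplying the weights by $1,\varepsilon,\varepsilon^2,\dots$ would do this, but the $i$-th environment would lose a factor $\varepsilon^{-(i-1)}$. Helly's theorem [8] reduces this factor to $\varepsilon^{-d}$. It states that finitely many convex subsets of $\mathbb R^d$ have a common point if every subfamily of at most $d+1$ sets does.

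**Lemma (Ordered compromise).** *Let $S$ be a finite set of integers, and let $p_i\in\Delta$ and $\pi_i>0$ for $i\in S$. Put $\omega_i:=\sum_{j\in S}\pi_j\|p_j-p_i\|$. For every $0<\varepsilon\le1$ there is $q\in\Delta$ such that for all $i\in S$:*

*(a) every $v\in[-1,1]^{\mathcal A}$ with $v\cdot q\le0$ satisfies*
$$\pi_i\,v\cdot p_i\le\varepsilon^{-d}\sum_{j\in S,\,j<i}\pi_j(v\cdot p_j)^-+\varepsilon\omega_i;$$

*(b)* $\displaystyle\ \pi_i\|q-p_i\|\le\pi_i\max_{j\in S,\,j\le i}\|p_j-p_i\|+\varepsilon\omega_i.$

**Proof.** Let $C_i$ be the set of $q\in\Delta$ satisfying (a) and (b) for the index $i$. The displayed inequality in (a) does not involve $q$. So (a) says that $v\cdot q>0$ for every $v$ violating that inequality, and it defines an intersection of half-spaces. Condition (b) defines a ball. Hence $C_i$ is convex.

By Helly's theorem it suffices to find a common point for indices $i_0<\dots<i_h$ with $h\le d$. Take

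$$q:=\sum_{m=0}^h\lambda_mp_{i_m},\qquad\lambda_m:=\frac{\varepsilon^m\pi_{i_m}}{\sum_{m'}\varepsilon^{m'}\pi_{i_{m'}}},$$

and fix $i=i_k$.

For (a), let $v\cdot q\le0$. We may assume $v\cdot p_i>0$. Then $-v\cdot p_j\le v\cdot(p_i-p_j)\le\|p_j-p_i\|$ for every $j$. Solving $v\cdot q\le0$ for its $k$-th term gives

$$\pi_i\,v\cdot p_i\le\sum_{m<k}\varepsilon^{m-k}\pi_{i_m}(v\cdot p_{i_m})^-+\sum_{m>k}\varepsilon^{m-k}\pi_{i_m}\|p_{i_m}-p_i\|.$$

The powers of $\varepsilon$ are at most $\varepsilon^{-d}$ in the first sum and at most $\varepsilon$ in the second.

For (b), use $\|q-p_i\|\le\sum_m\lambda_m\|p_{i_m}-p_i\|$. The terms with $m\le k$ sum to at most the maximum in (b). For $m>k$ we have $\lambda_m\le\lambda_m/\lambda_k\le\varepsilon\pi_{i_m}/\pi_i$. ∎

### 3.3 Proof of Theorem 2

Let $\xi=\sum_iw_i\mu_i$. At a history $x_{<t}$ with $\xi(x_{<t})>0$, abbreviate

$$\pi_i:=\frac{w_i\mu_i(x_{<t})}{\xi(x_{<t})},\qquad p_i:=\mu_i(\cdot|x_{<t}),\qquad\bar p:=\xi(\cdot|x_{<t}),\qquad e_i:=\|p_i-\bar p\|.$$

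Terms with $\pi_i=0$ are omitted throughout. The set $S:=\{i:\pi_i\ge t^{-2}\}$ is finite. Let $\rho$ forecast a point $q$ given by the Lemma for $\varepsilon=t^{-a}$. If $S$ is empty or $\xi(x_{<t})=0$, the forecast is arbitrary.

Write $\langle f\rangle:=\sum_{t\le n}\mathbf E_\xi f(x_{<t})$. Every scheme satisfies

$$w_iR_n(\Lambda,\mu_i)=\langle\pi_i\,r(y_t^\Lambda,p_i)\rangle.\tag{6}$$

Histories with $i\notin S$ contribute less than $\sum_tt^{-2}<2$ to (6).

**Distance estimates.** The measure $\zeta:=(\xi+n^2w_i\mu_i)/(1+n^2w_i)$ satisfies $\zeta\ge\xi/(1+n^2)$ and

$$\zeta(\cdot|x_{<t})-\bar p=\frac{n^2\pi_i}{1+n^2\pi_i}\,(p_i-\bar p).$$

The fraction is at least $\frac12$ if $i\in S$ and $t\le n$. Applying (2) with $\nu=\xi$ gives

$$\langle1_{i\in S}\,e_i^2\rangle\le8\ln(1+n^2).\tag{7}$$

By Jensen's inequality and (2) with $\nu=\mu_j$,

$$\Big\langle\Big(\sum_j\pi_je_j\Big)^2\Big\rangle\le\sum_j\langle\pi_je_j^2\rangle=\sum_jw_j\sum_{t\le n}\mathbf E_{\mu_j}e_j^2\le2\,\mathrm{Ent}(w).$$

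Since $\omega_i\le e_i+\sum_j\pi_je_j$, Minkowski's inequality yields

$$\langle1_{i\in S}\,\omega_i^2\rangle^{1/2}\le G_n.\tag{8}$$

**Part (i).** Let $y$ and $y'$ be the actions of $\Lambda_\rho$ and $\Lambda$, and put $v:=l_y-l_{y'}$. Then $v\cdot q\le0$. Moreover $v\cdot p_j=r(y,p_j)-r(y',p_j)$, so $(v\cdot p_j)^-\le r(y',p_j)$. For $i\in S$ and $t\le n$, property (a) gives

$$\pi_ir(y,p_i)\le n^{da}\sum_{j\le i}\pi_jr(y',p_j)+t^{-a}\omega_i.$$

Insert this into (6). The last term is bounded by Cauchy–Schwarz, using (8) and $\sum_{t\le n}t^{-2a}\le n^{1-2a}/(1-2a)$. This proves (i).

**Part (ii).** For $i\in S$, inequality (1) and property (b) give

$$\pi_ir(y,p_i)\le2\max_{j\in S,\,j\le i}e_j+\omega_i.$$

By (7), the square of this maximum has $\langle\cdot\rangle$-value at most $iG_n^2$. Together with (8) and Cauchy–Schwarz, this bounds (6) by $(2\sqrt i+1)G_n\sqrt n+2$. ∎

## 4 Lower Bounds

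### 4.1 A Dilemma for Every Forecaster

**Theorem 3 (Lower bound).** *Let the alphabet have $d+1\ge2$ letters, let $0\le a<\frac1{2d}$, and let $\sqrt n\le\varphi(n)=o(\sqrt{n\ln n})$. There is a countable class $M$ of environments with independent, not identically distributed, symbols that has the following property. For every forecaster $\rho$ there are a two-action matrix $l$ and a fixed action sequence $\Lambda$ such that at least one of the following holds.*

*(i) $\beta(\Lambda,l)\le\frac12-da$, but $\limsup_nR_n(\Lambda_\rho,\mu)/\varphi(n)=\infty$ for some $\mu\in M$.*

*(ii) $\sup_nR_n(\Lambda,\mu)<\infty$ for each $\mu\in M$, but $\beta(\Lambda_\rho,l)\ge\frac12-a$.*

The two cases match the two terms of the maximum in (5). The price is at least $da$ in case (i) and at least $\frac12-a$ in case (ii). Taking $a=\frac1{2A}$ proves Theorem 1(ii). Taking $a=0$ proves Theorem 1(iii), whose hypothesis excludes case (i) and bounds the exponent by $\frac12$.

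We identify a vector $v\in(-1,1)^{\mathcal A}$ with the matrix $l_{x0}=\frac12(1-v_x)$, $l_{x1}=\frac12(1+v_x)$. Then

$$r(0,p)=(v\cdot p)^-,\qquad r(1,p)=(v\cdot p)^+.$$

A forecast $q$ leads to action 0 if $v\cdot q>0$ and to action 1 if $v\cdot q<0$.

The plan is to divide time into blocks. Each block comes with one matrix and $d$ small perturbations of it, such that every forecast is bad for at least one of these $d+1$ matrices. The perturbations receive blocks of their own, which produces a tree. A forecaster must then fail infinitely often either at one vertex or along one branch.

### 4.2 Construction of the Class

Stage $s=1,2,\dots$ defines the time block $(n_{s-1},n_s]$, starting from $n_0=0$. Before stage $s$ we have a finite rooted tree $V_s$ of vectors and a radius $r_s>0$. Each vertex $v$ has a strictly positive *base point* $c_v\in\Delta$ with $v\cdot c_v=0$. We maintain the following invariant.

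**(I)** If $u\in V_s$ and $\|z-u\|_\infty\le r_s$, then $z\in(-1,1)^{\mathcal A}$, $z$ has both a positive and a negative coordinate, and $z\cdot c_v\ne0$ for all $v\in V_s\setminus\{u\}$.

As root take any vector in $(-1,1)^{\mathcal A}$ with coordinates of both signs. Give it a base point and choose $r_1$ small. At each stage one existing vertex is the *owner* of the block. Owners are taken from a queue, to which the owner and its new children are appended afterwards. Thus every vertex owns infinitely many blocks.

**The block.** Let $v$ be the owner at stage $s$, and let $c=c_v$. The subspace $c^\perp$ has dimension $d$ and contains $v\neq0$. Choose a basis $g_1,\dots,g_d$ of it with $g_d=v$ and $\|g_j-v\|_\infty\le r_s/4$. Put $g_0:=0$. For a block length $N$, to be fixed below, set

$$n_s:=n_{s-1}+N,\qquad\delta:=\frac{s\,\varphi(n_s)}N,\qquad\varepsilon:=\frac{n_s^{-a}}{\ln n_s},\qquad\eta:=n_s^{-2}.$$

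The vectors $g_1,\dots,g_d$ and the all-ones vector $\mathbf 1$ form a basis of $\mathbb R^{\mathcal A}$. We can therefore define $p_0,\dots,p_d$ by

$$\mathbf 1\cdot p_m=1,\qquad g_j\cdot p_m=\delta\,(1_{m=j}-\varepsilon^j)\quad(1\le j\le d).$$

The new children of $v$ are

$$v_k:=g_{k+1}-\varepsilon g_k+\eta\mathbf 1\qquad(0\le k<d).$$

The edge from $v$ to $v_k$ carries the label $k$. Substitution gives

$$v\cdot p_d=\delta(1-\varepsilon^d),\qquad v\cdot p_m=-\delta\varepsilon^d\quad(m<d).\tag{9}$$

Likewise $v_0\cdot p_m=\delta(1_{m=1}-\varepsilon)+\eta$, and $v_k\cdot p_m=\delta(1_{m=k+1}-\varepsilon1_{m=k})+\eta$ for $k\ge1$. Hence for all $k<d$,

$$v_k\cdot p_k=\eta-\varepsilon\delta,\qquad v_k\cdot p_m\le\eta\quad(m\ne k+1).\tag{10}$$

**The block length.** Let $N\to\infty$ with all earlier choices, including the basis, held fixed. Then $\delta,\varepsilon\to0$, $\eta=o(\varepsilon\delta)$, $p_m=c+O(\delta)$, and $N\delta^2=o(\ln n_s)$. So we can fix $N$ large enough for the following to hold.

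**(B1)** $N\ge n_{s-1}$, $n_s\ge2^s$, $\varepsilon\le\frac12$, $4\eta\le\varepsilon\delta$, and $\|v_k-v\|_\infty\le r_s/2$ for all $k$.

**(B2)** All $p_m$ are strictly positive. If $\|z-u\|_\infty\le r_s$ for some $u\in V_s\setminus\{v\}$, then $z\cdot p_0,\dots,z\cdot p_d$ have the same sign.

**(B3)** $X_s:=X_{s-1}\max_{m,m'}\chi(p_{m'},p_m)^N$ is at most $n_s^{1/s}$, where $X_0:=1$.

For (B2), note that $|z\cdot c|$ is bounded away from zero for these $z$, by (I) and compactness. For (B3), note that $\ln X_s=\ln X_{s-1}+O(N\delta^2)$.

**Restoring the invariant.** By (I) and (B1), each child has coordinates of both signs and does not vanish at any old base point other than $c$. At $c$ it takes the value $\eta\ne0$. So no child is proportional to an old vertex. Two different children are not proportional either, since they are distinct vectors with the same nonzero value at $c$.

The strictly positive vectors in $v_k^\perp$ form a nonempty relatively open subset of $v_k^\perp$, which finitely many proper subspaces cannot cover. We can thus choose a base point for $v_k$ at which no other current vertex vanishes. Add the children to obtain $V_{s+1}$, and choose

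$$r_{s+1}\le\min\{r_s/2,\ \eta/2\}\tag{11}$$

small enough for (I). This completes stage $s$.

**The environments.** Let $V=\bigcup_sV_s$. For $u\neq v$ in $V$, let $m(u,v)$ be the least label on the tree path between them, and put $m(v,v):=d$. Under $\mu_u$ all symbols are independent. In a block owned by $v$, their law is that block's vector $p_{m(u,v)}$. The class is $M:=\{\mu_u:u\in V\}$.

### 4.3 Proof of Theorem 3

Fix a forecaster $\rho$. The symbols $N,\delta,\varepsilon,\eta,p_m,v_k$ always refer to the block under discussion.

In a block owned by $v$, say that a forecast $q$ has *type $d$* if $v\cdot q<0$, and *type $k<d$* if $v_k\cdot q\ge\eta$. The telescoping identity

$$\sum_{k=0}^{d-1}\varepsilon^{d-1-k}(v_k-\eta\mathbf 1)=v$$

shows that every $q\in\Delta$ has at least one type. Let $F_k$ be the fraction of steps in the block at which the forecast of $\rho$ has type $k$. There are $A$ types, so $\mathbf E_{\mu_v}F_k\ge1/A$ for some $k$. Choose one such $k$ and call it the *colour* of the block.

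**Case 1: some vertex $v$ owns infinitely many blocks of colour $d$.** Take $v$ as the loss. In these blocks $\mu_v$ uses $p_d$. A forecast of type $d$ leads to action 1, whose regret is at least $\delta/2$ by (9). Hence

$$R_{n_s}(\Lambda_\rho,\mu_v)\ge\frac{N\delta}{2A}=\frac{s\,\varphi(n_s)}{2A}$$

for infinitely many $s$.

Let $\Lambda$ play 0 in all blocks owned by $v$. By (9), its regret per step there is at most $\delta\varepsilon^d$ in every environment. In any other block with $v\in V_s$, (B2) provides one action that is optimal in all environments, and $\Lambda$ plays it. In the finitely many remaining blocks it acts arbitrarily.

By (B1), $\delta\varepsilon^d=n_s^{-1/2-da+o(1)}$ as $s\to\infty$, and $t\le n_s$ throughout block $s$. So for every $0<\theta<\frac12$, the regret of $\Lambda$ at step $t$ is eventually at most $t^{-1/2-da+\theta}$. Summation gives $\beta(\Lambda,v)\le\frac12-da$, and (i) holds.

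**Case 2: otherwise, every vertex owns a block of colour less than $d$.** Define a branch $u_0,u_1,\dots$ starting at the root. Given $u_i$, choose a block $s_i$ that it owns, of colour $k_i<d$. Let $u_{i+1}$ be the child with label $k_i$ created at stage $s_i$. The stages $s_i$ increase strictly.

Let $u(s)$ be the last vertex of the branch that lies in $V_s$. By (B1), $\|u(s+1)-u(s)\|_\infty\le r_s/2$. By (11) the branch converges to a vector $z$ with $\|z-u(s)\|_\infty\le r_s$ for all $s$. In particular $z\in(-1,1)^{\mathcal A}$, and in block $s$

$$|z\cdot q-u(s+1)\cdot q|\le\eta/2\qquad\text{for all }q\in\Delta.\tag{12}$$

Take $z$ as the loss.

*A fixed action sequence has bounded regret.* There are three kinds of block.

1. The owner is not $u(s)$. By (B2), one action is optimal in all environments, and $\Lambda$ plays it.
2. The owner is $v=u(s)=u(s+1)$. Then $\Lambda$ plays 1. By (9) and (12), its regret per step is at most $\eta$ in every environment except $\mu_v$.
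3. $s=s_i$ for some $i$. Then $\Lambda$ plays 1. By (10) and (12), its regret per step in $\mu_u$ is at most $2\eta$, except when $m(u,u_i)=k_i+1$.

Fix $u\in V$. It is exceptional in only finitely many blocks of the second kind, because $u(s)=u$ for only finitely many $s$. Once $u\in V_{s_i}$, the path from $u$ to the new leaf $u_{i+1}$ passes through $u_i$, so

$$m(u,u_{i+1})=\min\{m(u,u_i),k_i\}.$$

From then on the nonnegative integers $m(u,u_i)$ never increase, and they decrease at every exceptional block of the third kind. These blocks are therefore finite in number too. All nonexceptional blocks together contribute at most $\sum_s2/n_s<\infty$. Hence $\sup_nR_n(\Lambda,\mu_u)<\infty$.

*The forecaster has large regret.* Let $k:=\liminf_ik_i$. Choose $i_0$ with $k_{i_0}=k$ and $k_i\ge k$ for all $i\ge i_0$, and put $u:=u_{i_0}$. Then $m(u,u_i)=k$ for all $i>i_0$.

Consider any of the infinitely many blocks $s=s_i$ with $i>i_0$ and $k_i=k$. There $\mu_u$ uses $p_k$, and (10), (12) and (B1) give

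$$z\cdot p_k\le\tfrac32\eta-\varepsilon\delta\le-\tfrac12\varepsilon\delta.$$

A forecast of type $k$ has $z\cdot q\ge\eta/2>0$ by (12). It leads to action 0, with regret at least $\varepsilon\delta/2$. The block has colour $k$, so (4) and (B3) give $\mathbf E_{\mu_u}F_k\ge A^{-2}n_s^{-1/s}$. Therefore

$$R_{n_s}(\Lambda_\rho,\mu_u)\ge\frac{N\delta\varepsilon}{2A^2}\,n_s^{-1/s}\ge\frac{n_s^{1/2-a-1/s}}{2A^2\ln n_s}$$

for infinitely many $s$, and (ii) holds. ∎

## 5 Application to Solomonoff's Prior

### 5.1 Computable Environments

The classes of Section 4 were built for the purpose. We now show that a polynomial price also occurs for the standard class of universal prediction.

Let $\mathcal A=\{0,1\}$, and let $M$ consist of all computable measures. Let $\xi$ be Solomonoff's universal semimeasure for any universal machine. It satisfies $\xi\ge2^{-K(\nu)-O(1)}\nu$ for all $\nu\in M$, where $K$ is prefix complexity. We normalize its forecasts to sum to 1. This leaves $\Lambda_\xi$ unchanged and only increases $\xi$, so (2) applies.

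**Theorem 4 (Price of Solomonoff's prior).** *Let $M$ be the class of computable binary environments and $\xi$ be Solomonoff's prior.*

*(i) There is a real $2\times2$ loss matrix under which some scheme has regret $O(\ln^3n)$ in every $\mu\in M$, while*
$$R_n(\Lambda_\xi,\mu)\ge n^{1/3-o(1)}\qquad(n\to\infty)$$
*for one computable $\mu$ with independent bits.*

*(ii) Every $2\times2$ loss matrix $l$ satisfies $\beta(\Lambda_\xi,l)\le\frac13(1+\beta^*(l))$.*

*Hence the maximum of $\beta(\Lambda_\xi,l)-\beta^*(l)$ over these matrices is $\frac13$.*

The lower bound in (i) holds at all large horizons. The matrix and the environment do not depend on the universal machine. The matrix is not computable, and the competing scheme is not claimed to be. By (5), the forecaster of Theorem 2 with $a=\frac14$ has exponent at most $\frac14$ for this matrix. So $\xi$ is beaten polynomially even by a forecaster that does not know the loss.

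### 5.2 Proof of Theorem 4

Write $p_t$ and $q_t$ for the true and the forecast probability of $x_t=1$. The matrix with *threshold* $\gamma\in(0,1)$ has $l_{01}=\gamma$, $l_{10}=1-\gamma$ and $l_{00}=l_{11}=0$. Action 0 has regret $(p_t-\gamma)^+$, and action 1 has regret $(p_t-\gamma)^-$.

For (i) we use a theorem of Lathrop and Lutz [12]: there is a computably random binary sequence $\gamma_1\gamma_2\dots$ with $K(\gamma_{1:k})=O(\ln k)$. Computably random means that every computable function $Z\ge0$ on strings with $Z(\sigma)=\frac12(Z(\sigma0)+Z(\sigma1))$ is bounded on the prefixes of the sequence. We take the threshold $\gamma:=0.\gamma_1\gamma_2\ldots$

**Part (i), the competing scheme.** List $M$ as $\mu_1,\mu_2,\dots$ Fix $j$, and let $\xi_j$ be the uniform mixture of $\mu_1,\dots,\mu_j$. At threshold $\theta$, the sum $\sum_{i\le j}R_n(\Lambda_{\xi_j},\mu_i)$ equals

$$B_n(\theta):=\sum_{|x|<n}\min\Big\{\sum_{i\le j}\big(\mu_i(x1)-\theta\mu_i(x)\big)^+,\ \sum_{i\le j}\big(\mu_i(x1)-\theta\mu_i(x)\big)^-\Big\}.$$

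This function is computable uniformly in $n$ and has Lipschitz constant at most $jn$. The regret of one step, integrated over $\theta\in[0,1]$, is $\frac12(p_t-q_t)^2$. So (2) gives $\int_0^1B_n\le\frac j4\ln j$.

Let $[\sigma]$ be the dyadic interval of the string $\sigma$, and put

$$Z(\sigma):=\sum_{k\ge1}k^{-2}\,2^{|\sigma|}\int_{[\sigma]}B_{2^k}(\theta)\,d\theta.$$

The integral bound controls the tail of this series, so $Z$ is computable. It has the averaging property, so $Z(\gamma_{1:k})$ is bounded. The Lipschitz bound gives $B_{2^k}(\gamma)\le k^2Z(\gamma_{1:k})+j$. By monotonicity in $n$, there is a constant $C_j$ with $B_n(\gamma)\le C_j\ln^2(2n)$ for all $n$.

Choose $1=t_1<t_2<\dots$ with $\ln t_J\ge C_1+\dots+C_J$ for $J\ge2$. Let $\Lambda$ follow $\Lambda_{\xi_j}$ at times $t_j\le t<t_{j+1}$. For $J\ge\max\{i,2\}$ and $t_J\le n<t_{J+1}$,

$$R_n(\Lambda,\mu_i)\le t_i+\sum_{j=i}^JC_j\ln^2(2n)\le t_i+\ln^3(2n).$$

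**Part (i), the regret of $\xi$.** Let $\mu$ produce independent bits in epochs $k=1,2,\dots$ Epoch $k$ runs through the probabilities $m2^{-k}$ with $0<m<2^k$, using each for $N_k:=\lceil\sqrt k\rceil4^k$ consecutive steps. It ends at time $2^{3k+o(k)}$.

For large $k$, put $p:=0.\gamma_1\dots\gamma_k-2^{-k}$ and $p':=p+3\cdot2^{-k}$. These numbers lie on opposite sides of $\gamma$, each at distance at least $2^{-k}$. Let $\nu_k$ agree with $\mu$, except that it uses $p'$ in the run of epoch $k$ where $\mu$ uses $p$. Then $K(\nu_k)\le K(\gamma_{1:k})+O(1)=O(\ln k)$.

By (2), the $\nu_k$-expected number of steps in this run with $q_t\le\gamma$ is $O(4^k\ln k)$. This is at most $N_k/2$ for large $k$. So the fraction $F$ of its steps with $q_t>\gamma$ has $\mathbf E_{\nu_k}F\ge\frac12$. In (4) we have $X=(1+O(4^{-k}))^{N_k}=e^{O(\sqrt k)}$, and hence $\mathbf E_\mu F\ge e^{-O(\sqrt k)}$.

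Under $\mu$, each such step has regret at least $2^{-k}$. The regret at the end of epoch $k$ is therefore at least $2^{-k}N_ke^{-O(\sqrt k)}=2^{k-o(k)}$. The next epoch also ends at time $2^{3k+o(k)}$, so the bound follows for all large $n$.

**Part (ii).** If one action weakly dominates the other, $\Lambda_\xi$ has no regret, since $0<q_t<1$. Otherwise, after renaming actions, all regrets are a fixed positive multiple of those for some threshold $\gamma\in(0,1)$.

Suppose the exponent of $\Lambda_\xi$ in some computable $\mu$ exceeds a rational $b>\frac13$. Then $b<\frac12$ by (1) and (2). It suffices to show $\beta^*(l)\ge3b-1$.

Let $n=4^j$ and $\delta=n^{-b}$. A step with $|p_t-\gamma|>\delta$ has regret at most $(p_t-q_t)^2/\delta$. By (2), these steps contribute $O(n^b)$ in total. Every other step contributes at most $\delta$. Since $R_n/n^b$ is unbounded along $n=4^j$, there are infinitely many *good* $j$, for which the expected number of $t\le n$ with $|p_t-\gamma|\le\delta$ is at least $n^{2b}$.

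For $\theta$ in the grid $n^{-1/2}\mathbb Z$, define the computable numbers

$$T_n(\theta):=\sum_{|x|<n}\Big(\mu(x)-\frac{|\mu(x1)-\theta\mu(x)|}{4\delta}\Big)^+.$$

Their sum over the grid is at most $n(8\delta\sqrt n+1)\le9n^{3/2-b}$. Fix a closed rational interval in $(0,1)$ with $\gamma$ in its interior. From $j$ we can compute a list of grid points in this interval that includes all those with $T_n\ge n^{2b}/2$ and none with $T_n\le n^{2b}/4$. The list has at most $36n^{3/2-3b}$ entries. For large good $j$ it contains the grid point nearest to $\gamma$, because that point is within $\delta$ of $\gamma$.

Define two computable environments $\mu_\pm$ with independent bits. For each sufficiently large $j$ in turn, and each listed $\theta$, they produce $\lfloor n^{3b-1/2}/j^2\rfloor$ bits with probability $\theta\pm2n^{-1/2}$. Epoch $j$ has $O(n/j^2)$ steps, each with $\chi=1+O(1/n)$. So the quantity $X$ in (4) is bounded over all horizons.

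For large good $j$, consider the run at the grid point nearest to $\gamma$. There $\mu_+$ and $\mu_-$ lie on opposite sides of $\gamma$, at distance at least $n^{-1/2}$. At each step of this run, any scheme either plays 0 with $\mu_+$-probability at least $\frac12$, or by (4) plays 1 with $\mu_-$-probability at least $1/(4X)$. Its regrets in $\mu_+$ and $\mu_-$ thus sum to $\Omega(n^{3b-1}/j^2)$ by time $O(n)$. Hence $\beta^*(l)\ge3b-1$. ∎

## 6 Outlook

### 6.1 Other Limits of Bayesian Prediction

Grünwald and Langford [7] showed that Bayesian classification can be inconsistent under misspecification. Ryabko [16] showed that every mixture can have linear log-loss regret relative to an uncountable class when the data need not come from that class. When the class contains the truth, he showed that some mixture is minimax optimal for log loss up to $O(\ln n)$ [17]. Theorem 1(iii) concerns the setting most favourable to mixtures: the class is countable, it contains the truth, and the loss is bounded. The failure comes from using the same forecasts for all losses.

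### 6.2 Forecasting for an Unknown Loss

Omniprediction [6] and U-calibration [11, 14] also seek one forecast for many losses. Recent work on U-calibration pursues the best rate for several losses, or for every proper loss, at once [5, 20]. Lower bounds for online omniprediction appear in [13]. These online results concern arbitrary sequences and a benchmark of constant forecasts or given hypotheses. Here the benchmark is the informed scheme, and rates are taken in a fixed environment of an arbitrary countable class. We know of no earlier determination of the price in this setting.

### 6.3 Origin of the Techniques

Rates for a fixed distribution, and lower bounds built from widely separated scales, are familiar from Antos and Lugosi [1] and Bousquet et al. [3]. The use of (4) to show that success in one environment forces failure in a nearby one follows Brown and Low [4]. The threshold $\sqrt{n\ln n}$ resembles the logarithmic cost of adaptive estimation treated there. The identity that integrates threshold regrets to a squared error is a case of Schervish's representation of scoring rules [19]. Splitting steps by their distance from the threshold, as in Theorem 4(ii), is the usual margin argument for plug-in classifiers [2].

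### 6.4 Limitations and Open Questions

Our lower bounds compare growth rates. The constants of the competing schemes depend on the environment and can be very large, and Theorem 3 gives large regret only along a sparse sequence of horizons. The bad losses are also exceptional. For binary sequences, the integral identity in Section 5.2 and (2) show that a given mixture has bounded regret at Lebesgue-almost every threshold.

Theorem 2 has constants of order $1/w_i$, where (3) has $\sqrt{\ln(1/w_i)}$. It also does not retain the dependence on the informed loss found in [9]. We do not know whether either feature can be recovered at the optimal price. The worst-case price for classes of stationary environments is not determined here.

## 7 Summary

We compared decisions based on one forecast with schemes tailored to the loss, using regret exponents in fixed environments. For bounded losses and the worst countable class over $A$ letters, the least possible increase of the exponent is $\frac12-\frac1{2A}$. A forecaster obtained from Helly's theorem attains this value and keeps an $O(\sqrt{n\ln n})$ guarantee. Any prescribed guarantee of smaller order, including that of a Bayes mixture, forces an increase of $\frac12$ on some class. For Solomonoff's prior on the computable binary environments, the largest increase over real $2\times2$ matrices is $\frac13$.

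## References

[1] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning* 30, 1998.

[2] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 2007.

[3] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[4] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 1996.

[5] R. Frongillo, H. Luo, N. Mehta and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.

[6] P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

[7] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 2007.

[8] E. Helly. Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der DMV* 32, 1923.

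[9] M. Hutter. General loss bounds for universal sequence prediction. arXiv:cs/0101019, 2001.

[10] M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *JMLR* 4, 2003.

[11] R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: forecasting for an unknown agent. *COLT*, 2023.

[12] J. Lathrop and J. Lutz. Recursive computational depth. *Information and Computation* 153, 1999.

[13] J. Liu, H. Luo and L. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

[14] H. Luo, S. Senapati and V. Sharan. Optimal multiclass U-calibration error and beyond. arXiv:2405.19374, 2024.

[15] N. Merhav and M. Feder. Universal prediction. *IEEE Transactions on Information Theory* 44, 1998.

[16] D. Ryabko. Things Bayes can't do. *ALT*, 2016.

[17] D. Ryabko. On asymptotic and finite-time optimality of Bayesian predictors. *JMLR* 20, 2019.

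[18] R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory* 24, 1978.

[19] M. Schervish. A general method for comparing probability assessors. *Annals of Statistics* 17, 1989.

[20] Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.
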